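# The Number of Constraint Gradients Needed to Minimize Elastic Barrier and Penalty Functions

Claude

*Autonomous unpublished manuscript*

Methods that place linearized constraints inside a barrier or penalty function differentiate all $m$ constraints in every cycle. We determine how many individual gradients are needed when function values are counted separately. The data have Lipschitz gradients on the whole space, and the barrier is taken in elastic form, which bounds the sum of the multipliers. The maximum of smooth functions is a special case. Without convexity, if the function is bounded below, a randomized algorithm comes near an $\varepsilon$-stationary point with $O(m+m^{2/3}\varepsilon^{-2})$ gradients. For convex problems on a ball, $O(m\log\log m+\sqrt{m/\varepsilon})$ gradients suffice in expectation. Neither bound depends on the barrier parameter. In high dimension and for small barrier parameters, the first bound is optimal, and the second is optimal apart from the factor $\log\log m$.

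## 1. Introduction

Barrier and penalty methods replace a nonlinear program by unconstrained problems whose conditioning deteriorates as a parameter $r$ approaches its limit. Lasdon [1] observed that the difficulty lies in the barrier, which is known exactly. He therefore linearized only the objective and constraints, and minimized the resulting model. Methods of this kind are now called prox-linear.

Their price is $m+1$ gradients per cycle. When derivatives are obtained by differences, as suggested in [1], or must be sent from separate processors, one gradient in $n$ variables costs about as much as $n$ values. For $n\ge m$, evaluating every constraint then costs no more than differentiating one. It is natural to ask how many of these gradients are necessary.

We answer this for elastic barrier and penalty functions, defined in section 2. Let $L$ be a Lipschitz constant for the gradients of their components, $\Delta$ a bound on the initial error, and $R$ the radius of the ball on which a convex problem is posed. Put $K=L\Delta/\varepsilon^2$ and $\kappa=LR^2/\varepsilon$. For $K$ and $\kappa$ above an absolute constant, the orders of the gradient counts are as follows.

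| Problem | Full linearization | New upper bound | Lower bound |
|---|---|---|---|
| Nonconvex, near-stationarity | $mK$ | $m+m^{2/3}K$ | $m+m^{2/3}K$ |
| Convex, error $\varepsilon$ | $m\sqrt\kappa$ | $m\log\log m+\sqrt{m\kappa}$ | $m+\sqrt{m\kappa}$ |

The algorithms are randomized, solve convex subproblems exactly, and may evaluate the data at infeasible points. Call an evaluation of all function values at one point a *sweep*. The algorithms use $O(1)$ and $O(\sqrt{\log m})$ sweeps per gradient, respectively. Given a strictly feasible point, the convex upper bound also holds for the ordinary barrier function.

The lower bounds hold for the exact penalty function and for elastic barriers with small $r$. They allow randomization and any prescribed number of sweeps, provided the dimension is large enough. In the convex case, evaluations are confined to the ball.

The full linearization bounds are due to Nesterov [2] and Zhang and Lan [3] for convex problems, and to Cartis, Gould and Toint [4] and Drusvyatskiy and Paquette [5] otherwise. They are the best we know that do not involve a bound $G_0$ on the gradients themselves. Subgradient methods need order $(G_0R/\varepsilon)^2$ gradients in the convex case and $G_0^2K/\varepsilon^2$ in general [6].

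For a maximum of smooth convex functions, Carmon, Jambulapati, Jin and Sidford [7, 8] obtain, up to logarithms,

$$m(G_0R/\varepsilon)^{2/3}+\sqrt m\,(G_0R/\varepsilon+\sqrt\kappa)\qquad\text{and}\qquad m\kappa^{1/3}+(G_0R/\varepsilon)^2 .$$

They also show that order $m\kappa^{1/3}+\sqrt{m\kappa}$ evaluations are necessary when values and gradients are counted together. Our convex bound shows that the term $m\kappa^{1/3}$ need not be paid in gradients. Values and subgradients are counted separately for nonsmooth convex problems in [7, 9].

The exponent $2/3$ has a history. For a *sum* of nonconvex functions it was obtained by variance reduction [10], and later lowered to $1/2$ [11]. We prove that for a maximum it cannot be lowered. Measured in gradients, constraints are essentially as easy as summands under convexity, and strictly harder without it.

Several tools are borrowed:

- The basic step combines the splitting ideas of Tseng [12] and Nemirovski [13], the stored gradients of Johnson and Zhang [14], and sampling by multipliers as in [7, 8].
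- The cancellation of variance in section 3 is that of Allen-Zhu [15], with the weights of Song, Jiang and Ma [16].
- The lower bounds use randomly rotated chains [17, 18] and smooth indicators of progress along a chain [19].

## 2. A direction finding problem with old gradients

We consider

**Problem NLP.** Minimize $f(x)$ over $x\in E^n$, subject to $g_i(x)\ge0$, $i=1,\dots,m$.

The associated barrier or penalty function is

$$P(x,r)=f(x)+r\sum_{i=1}^m B(g_i(x)).$$

**Assumption 1.** $B$ is closed, convex, nonincreasing and finite for $z>0$, and $B(z)/z\to0$ as $z\to\infty$.

This covers the barriers $1/z$ and $-\ln z$ (set to $+\infty$ for $z\le0$), the exponential quasi-barrier, and the penalty $\min(0,z)^2$. For $\Lambda>0$, the *elastic* form of $P$ is

$$F(x)=\min_{\tau\ge0}\Big\{f(x)+\Lambda\tau+r\sum_{i=1}^mB(g_i(x)+\tau)\Big\}.\tag{2.1}$$

It agrees with $P$ wherever the multiplier estimates $-rB'(g_i(x))$ exist and sum to at most $\Lambda$. Put $f_0=f$ and $f_i=f-\Lambda g_i$. Then

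$$F(x)=h(f_0(x),\dots,f_m(x)),\tag{2.2}$$

where

$$h(z)=\min_{t\ge z_0}\Big\{t+r\sum_{i=1}^m B\big((t-z_i)/\Lambda\big)\Big\}.\tag{2.3}$$

For a barrier, $h(z)\to\max_i z_i$ as $r\to0$. The choice $h=\max$ gives the exact penalty function $f+\Lambda\max(0,-g_1,\dots,-g_m)$.

Our algorithms apply to any function (2.2) with the following properties.

**Assumption 2.** The function $h$ is finite, convex and nondecreasing in each argument, and $h(z+t\mathbf 1)=h(z)+t$. Each $\nabla f_i$ is $L$-Lipschitz on $E^n$.

The function (2.3) has these properties for every $r$. If $\nabla f$ and the $\nabla g_i$ have Lipschitz constants $L_f$ and $L_g$, we may take $L=L_f+\Lambda L_g$. A *gradient* means one vector $\nabla f_i(x)$. All norms are Euclidean.

Let $S$ be the probability simplex in $E^{m+1}$. By assumption 2, the conjugate $h^*$ has its domain in $S$, and

$$h(z)=\max_{q\in S}\{q^Tz-h^*(q)\}.$$

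Arguments on which $h$ does not depend may be deleted, so we suppose that $\operatorname{dom}h^*$ contains a positive vector. Write $D(q,p)=\sum_i q_i\ln(q_i/p_i)$.

The basic step acts on differentiable functions $\varphi_0,\dots,\varphi_m$ over a closed ball $Z$. It uses stored vectors $b_i$ in place of their gradients, and parameters $\alpha,\beta>0$ and $0<\lambda\le1$. Its state is a point $z\in Z$ and a positive vector $p\in S$.

**Problem DF$(z,p)$.** With $a_i=\varphi_i(z)$, find the saddle point $(\hat z,\hat p)$, minimizing over $w\in Z$ and maximizing over $q\in S$, of

$$\alpha\Big[\sum_i q_i\big(a_i+b_i^T(w-z)\big)-h^*(q)\Big]+\tfrac12\|w-z\|^2-\beta D(q,p).$$

The saddle point exists by compactness and is unique. The vector $\hat p$ is positive, because the entropy has infinite slope at zero. DF is a regularized form of the subproblem of [1], with current values and old gradients.

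**Basic step**

1. Solve DF$(z,p)$.
2. Compute the errors $e_i=\varphi_i(\hat z)-a_i-b_i^T(\hat z-z)$. Let $p^+\in S$ have components proportional to $\hat p_i\exp(\alpha e_i/\beta)$.
3. With probability $\lambda$, draw $i$ from $\hat p$ and set $\xi=(\nabla\varphi_i(\hat z)-b_i)/\lambda$. Otherwise set $\xi=0$. Let $z^+$ be the projection of $\hat z-\alpha\xi$ on $Z$.

A step costs two sweeps and, on average, $\lambda$ gradients. Its accuracy depends only on the errors in the $b_i$, and not on their size or on the curvature of $h$.

**Theorem 1.** Suppose that $\|\nabla\varphi_i-b_i\|\le G$ on $Z$ for all $i$, and that $\beta\ge\alpha^2G^2$. Fix $u\in Z$ before the step, and put

$$V_q(z,p)=\tfrac12\|u-z\|^2+\beta D(q,p).$$

There is a random variable $Y$, the same for all $q\in\operatorname{dom}h^*$, such that

$$\alpha\,[q^T\varphi(\hat z)-h^*(q)]\le V_q(z,p)-V_q(z^+,p^+)+\alpha Y.\tag{2.4}$$

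Its expectation, given the past, is at most $h(c)$, where

$$c_i=\varphi_i(\hat z)+\nabla\varphi_i(\hat z)^T(u-\hat z)+\frac{\alpha}{2\lambda}\|\nabla\varphi_i(\hat z)-b_i\|^2.\tag{2.5}$$

**Proof.** Let $\bar b=\sum_i\hat p_ib_i$. The optimality conditions of DF, with the three-point identities for the squared norm and for $D$, give

$$\alpha\bar b^T(\hat z-u)\le\tfrac12\|u-z\|^2-\tfrac12\|u-\hat z\|^2-\tfrac12\|\hat z-z\|^2,$$

$$\alpha\big[(q-\hat p)^T(\varphi(\hat z)-e)-h^*(q)+h^*(\hat p)\big]\le\beta\,[D(q,p)-D(q,\hat p)].$$

By step 2,

$$D(q,\hat p)-D(q,p^+)=\frac\alpha\beta q^Te-\ln\sum_i\hat p_i\exp(\alpha e_i/\beta).$$

Since $|e_i|\le G\|\hat z-z\|$, Hoeffding's lemma bounds the logarithm by $(\alpha/\beta)\hat p^Te+\alpha^2G^2\|\hat z-z\|^2/(2\beta^2)$. Hence

$$\alpha(q-\hat p)^Te\le\beta\,[D(q,\hat p)-D(q,p^+)]+\tfrac12\|\hat z-z\|^2.$$

By step 3,

$$\alpha\xi^T(\hat z-u)\le\tfrac12\|u-\hat z\|^2-\tfrac12\|u-z^+\|^2+\tfrac12\alpha^2\|\xi\|^2 .$$

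The sum of these four inequalities is (2.4), with

$$Y=\hat p^T\varphi(\hat z)-h^*(\hat p)+(\bar b+\xi)^T(u-\hat z)+\tfrac12\alpha\|\xi\|^2.$$

The conditional expectation of $Y$ is $\hat p^Tc-h^*(\hat p)\le h(c)$. ∎

## 3. Convex programs

In this section the $f_i$ are convex, and $F$ is minimized over $X=\{x:\|x-x_0\|\le R\}$. Let $x^*$ be a minimizer and $F^*=F(x^*)$. Put

$$\nu=m+1,\qquad \lambda=(1+\ln\nu)^{-1/2},\qquad T=\lceil\nu/\lambda\rceil,\qquad\beta=4\lambda^2R^2,\qquad Z=X.$$

**Algorithm for convex programs**

0. Linearize all $f_i$ at $x_0$ and substitute into $h$. Let $x_1$ minimize the result plus $\frac L2\|x-x_0\|^2$ over $X$. Set $A_1=1/L$, $z=x_0$, $p$ uniform, and $j=1$.
1. Set $b_i=\nabla f_i(x_j)$ for all $i$, and
$$a=\sqrt{\nu A_j/L},\qquad A_{j+1}=A_j+a,\qquad\theta=a/A_{j+1},\qquad\alpha=a/T.$$
2. Continuing from the current $(z,p)$, take $T$ basic steps with
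$$\varphi_i(w)=f_i(x_j)+\theta^{-1}\big[f_i(x_j+\theta(w-x_j))-f_i(x_j)\big].$$
3. Let $\bar z$ be the mean of the $T$ points $\hat z$. Set $x_{j+1}=x_j+\theta(\bar z-x_j)$, increase $j$, and return to step 1.

**Theorem 2.** Let assumption 2 hold with the $f_i$ convex. Then $\mathbb E F(x_j)-F^*\le5R^2/A_j$. Expected error $\varepsilon$ is reached with an expected number of gradients

$$O\big(m\log\log(m+3)+\sqrt{m\kappa}\big).$$

The number of sweeps is at most $O(\sqrt{\log(m+1)})$ times this bound. All evaluations are made in $X$.

**Proof.** We apply theorem 1 with $u=x^*$. In cycle $j$ we may take $G=2\theta LR$, and

$$\alpha\le\frac{\lambda a}{\nu}=\frac{\lambda A_j}{La}=\frac{\lambda(1-\theta)}{\theta L}.\tag{3.1}$$

Thus $\alpha^2G^2\le\beta$.

Put $\hat x=x_j+\theta(\hat z-x_j)$, so that $\nabla\varphi_i(\hat z)=\nabla f_i(\hat x)$. The first two terms of (2.5) equal

$$f_i(\hat x)+\nabla f_i(\hat x)^T(x^*-\hat x)-\frac{1-\theta}{\theta}\Big[f_i(x_j)-f_i(\hat x)-\nabla f_i(\hat x)^T(x_j-\hat x)\Big].$$

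For a convex function with $L$-Lipschitz gradient, the bracket is at least $\|\nabla f_i(\hat x)-\nabla f_i(x_j)\|^2/(2L)$ [2, theorem 2.1.5]. By (3.1), it absorbs the last term of (2.5). Hence $c_i\le f_i(x^*)$, and every $Y$ has conditional expectation at most $F^*$.

The $\varphi_i$ are convex, and

$$a\,\varphi_i(\bar z)=A_{j+1}f_i(x_{j+1})-A_jf_i(x_j).$$

Sum (2.4) over all steps of the cycles before $j$, and use Jensen's inequality within each cycle. For every $q\in\operatorname{dom}h^*$ we obtain

$$A_j\Big[\sum_iq_if_i(x_j)-h^*(q)\Big]\le A_1F(x_1)+\tfrac12R^2+\beta\ln\nu+\sum\alpha Y .$$

The function minimized in step 0 lies above $F$ and is at most $F^*+LR^2/2$ at $x^*$. So $F(x_1)\le F^*+LR^2/2$. Also $\beta\ln\nu\le4R^2$ and $\sum\alpha=A_j-A_1$. Maximizing over $q$ and then taking expectations proves the first assertion.

The numbers $\gamma_j=LA_j/\nu$ satisfy $\gamma_1=1/\nu$ and $\gamma_{j+1}=\gamma_j+\sqrt{\gamma_j}$. Since $\gamma_{j+1}\ge\sqrt{\gamma_j}$, they reach $1/2$ within $\lceil\log_2\log_2\nu\rceil$ cycles. From then on, $\sqrt{\gamma_j}$ gains at least $1/3$ per cycle. The error bound is at most $\varepsilon$ once $\gamma_j\ge5\kappa/\nu$. Each cycle uses at most $2\nu+1$ gradients in expectation and $2T+1$ sweeps, which gives the counts. ∎

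For convex programs, nothing is lost by passing to the elastic form. Let $P^*=\min_XP(\cdot,r)$.

**Theorem 3.** Let assumption 1 hold, with $f$ convex and the $g_i$ concave. Suppose that $g_i(x_0)\ge2s>0$ for all $i$, and that

$$\Lambda s\ge f(x_0)+r\sum_iB(g_i(x_0)-s)-P^*.\tag{3.2}$$

Then $F^*=P^*$. If $x\in X$ and $\tau$ attains the minimum in (2.1), the point $x'=(sx+\tau x_0)/(s+\tau)$ satisfies

$$P(x',r)-P^*\le F(x)-F^*.$$

**Proof.** The expression in braces in (2.1) is jointly convex in $x$ and real $\tau$. By (3.2), it is at most $P^*$ at $(x_0,-s)$. The point $(x',0)$ lies between $(x,\tau)$ and $(x_0,-s)$, so

$$0\le P(x',r)-P^*\le\frac{s}{s+\tau}\,(F(x)-P^*).$$

Thus $F\ge P^*$ on $X$. Since also $F\le P$, both statements follow. ∎

The right side of (3.2) stays bounded as $r\to0$. One value of $\Lambda$ therefore serves for all $r\le1$. For a barrier, theorems 2 and 3 give a strictly feasible point with expected error $\varepsilon$ in $P$, using a number of evaluations independent of $r$.

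## 4. Convergence without convexity

Under assumption 2, the function $F(w)+L\|w-x\|^2$ is strongly convex in $w$. Let $\tilde x$ be its minimizer. As in [5, 6], we measure stationarity by

$$\chi(x)=2L\|x-\tilde x\|.$$

If $\chi(x)\le\varepsilon$, then $\|x-\tilde x\|\le\varepsilon/(2L)$, and the chain rule gives a vector $p$ with

$$p\in\partial h(f_0(\tilde x),\dots,f_m(\tilde x)),\qquad\Big\|\sum_ip_i\nabla f_i(\tilde x)\Big\|\le\varepsilon.\tag{4.1}$$

For (2.1) with a differentiable barrier, this reads $\|\nabla f-\sum u_i\nabla g_i\|\le\varepsilon$ at $\tilde x$, where $u_i=-rB'(g_i+\tau)$. If $\tau=0$, then $\tilde x$ is strictly feasible and $\|\nabla P(\tilde x,r)\|\le\varepsilon$. Otherwise $\sum u_i=\Lambda$, and a convex combination of the constraint gradients has norm at most $(\|\nabla f\|+\varepsilon)/\Lambda$. This is the usual alternative for an exact penalty function.

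Suppose that $F(x_0)-\inf F\le\Delta$, and put

$$\delta=\frac{\varepsilon}{2L},\quad k=\lceil m^{1/3}\rceil,\quad N=\lceil160K\rceil,\quad\alpha=\frac1{16k^2L},\quad\beta=\frac{\delta^2}{64k^2},\quad\lambda=1 .$$

**Algorithm for general programs.** For $j=0,\dots,N-1$:

1. If $k$ divides $j$, set $b_i=\nabla f_i(x_j)$ for all $i$. Otherwise keep the old $b_i$.
2. Let $Z$ be the ball of radius $\delta$ about $x_j$, and let $\varphi_i(w)=f_i(w)+\frac L2\|w-x_j\|^2$. Starting with $z=x_j$ and $p$ uniform, take $128k^2$ basic steps. Let $\bar z$ be the mean of the points $\hat z$.
3. Let $x_{j+1}$ be whichever of $x_j$ and $\bar z$ has the smaller value of $F$.

Return $x_j$ for $j$ drawn uniformly from $\{0,\dots,N-1\}$.

**Theorem 4.** Let assumption 2 hold and $F(x_0)-\inf F\le\Delta$. The returned point satisfies $\chi\le\varepsilon$ with probability at least $9/10$. The algorithm uses $O(m+m^{2/3}K)$ gradients and $O(m^{2/3}(1+K))$ sweeps.

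**Proof.** Every point of $Z$ is within $k\delta$ of the point where the $b_i$ were computed. Theorem 1 therefore applies with $G=2kL\delta$, for which $\alpha^2G^2=\beta$. The $\varphi_i$ are convex, so

$$c_i\le\varphi_i(u)+\alpha G^2/2=\varphi_i(u)+L\delta^2/8.$$

At the start of a cycle, $V_q\le\delta^2/2+\beta\ln(m+1)\le\delta^2$. The step sizes in the cycle sum to $8/L$. Sum (2.4), use Jensen's inequality, maximize over $q$, and take expectations given the earlier cycles. Since $F(\bar z)\le h(\varphi(\bar z))$, this gives

$$\mathbb EF(\bar z)\le F(u)+\tfrac L2\|u-x_j\|^2+\tfrac14L\delta^2\qquad(u\in Z).\tag{4.2}$$

Suppose that $\chi(x_j)>\varepsilon$. Then $\|\tilde x_j-x_j\|>\delta$. Choose $u$ on the segment from $x_j$ to $\tilde x_j$, at distance $\delta$ from $x_j$. Convexity of $F+L\|\cdot-x_j\|^2$ gives $F(u)+L\delta^2\le F(x_j)$. By (4.2), the expected decrease of $F$ in this cycle is at least $L\delta^2/4=\varepsilon^2/(16L)$.

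Since $F$ never increases,

$$\sum_{j<N}\Pr\{\chi(x_j)>\varepsilon\}\le16K\le N/10.$$

The number of gradients is $(m+1)\lceil N/k\rceil+128k^2N$, and the number of sweeps is $O(k^2N)$. ∎

## 5. Lower bounds

An algorithm now means any randomized procedure that knows $h$ and the parameters, and learns about the $f_i$ through sweeps and gradients. We take $x_0=0$.

**Assumption 3.** Either $h=\max$, or $h$ is given by (2.3) with a barrier $B$ and with $r$ sufficiently small. The threshold for $r$ may depend on $B,\Lambda,m,L,\varepsilon$ and $\Delta$ or $R$, but not on the dimension or the algorithm.

**Theorem 5.** There are absolute constants $c,C_0>0$ with the following property. Let assumption 3 hold, let $K\ge C_0$, and let $Q$ be any integer. In all sufficiently large dimensions, consider an algorithm that uses at most $Q$ sweeps and at most

$$c\,(m+m^{2/3}K)$$

gradients. There is a problem satisfying assumption 2 and $F(0)-\inf F\le\Delta$ on which it returns a point with $\chi\le\varepsilon$ with probability at most $1/10$.

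The idea is as follows, in units where $L$ and $\varepsilon$ are of order one. The algorithm must pass about $K$ gates. At each gate, $k^2$ functions are active. Their gradients contain orthogonal hidden vectors of length $k$, whose mean has length one, and a fixed fraction of these vectors must be found. Replacing a vector of length $k$ takes a distance of order $k$, which can be afforded once every $k$ gates. Thus $k^3$ functions suffice to make every gate cost order $k^2$ gradients.

Three lemmas are needed. The first shows that values do not disclose hidden directions.

Let $U$ be a uniformly random $n\times d$ matrix with orthonormal columns $u_j$. A procedure may *probe* a point $x$ with $\|x\|\le R'$, and is then told $U^Tx$. It may also *request* an index $j$, and is then told $u_j$.

**Lemma 1.** Fix $d,R',Q'$ and $\gamma>0$, and let $n$ be sufficiently large. For any procedure making at most $Q'$ probes, the following holds with probability at least $9/10$: every probe $x$ satisfies $|u_j^Tx|\le\gamma$ for all $j$ not requested before it.

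**Proof.** Fix the random choices of the procedure. Let $W$ be the span of the earlier probes and requested columns. Given the history, the law of $U$ is invariant under orthogonal maps that fix $W$ pointwise. This is true initially. It persists because each new answer is unchanged by the maps that fix the enlarged $W$.

For each probe $x\notin W$, let $e$ be the unit vector along its component orthogonal to $W$. By invariance, $\mathbb E(u_j^Te)^2\le1/(n-Q'-d)$ for every $j$. The vectors $e$ form the orthonormal columns of a matrix $H$. By Markov's inequality, for large $n$,

$$\|U^TH\|\le\min\{1/2,\ \gamma/(2R')\}$$

with probability at least $9/10$.

Each probe has the form $x=Ha+Ub$, with $b$ supported on indices already requested. On the event above, $\|x\|^2\ge\|a\|^2+\|b\|^2-\|a\|\|b\|\ge\frac34\|a\|^2$. So $\|a\|\le2R'$. For an unrequested $j$, it follows that $|u_j^Tx|=|u_j^THa|\le\gamma$. ∎

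Below, $C$ denotes absolute constants. Fix a smooth nondecreasing function $\vartheta$, equal to $0$ on $(-\infty,2]$ and to $\pi/2$ on $[3,\infty)$. For $v\in E^T$, define

$$\pi_t(v)=\sin^2\vartheta(v_t)\prod_{l>t}\cos^2\vartheta(v_l),\qquad t=0,\dots,T,$$

omitting the first factor when $t=0$. These weights are nonnegative and sum to one. They indicate smoothly the last large coordinate of $v$.

**Lemma 2.** Along any line traversed at speed at most one, $\sum_t|\pi_t'|\le C$ and $\sum_t|\pi_t''|\le C$, independently of $T$.

**Proof.** Put $\theta_t=\vartheta(v_t)$, and form the unit vector

$$\Omega=\bigotimes_{t=1}^T(\cos\theta_t,\sin\theta_t).$$

Its coordinates are indexed by subsets of $\{1,\dots,T\}$. The weight $\pi_t$ is the sum of the squared coordinates whose subset has largest element $t$, with the empty set assigned to $t=0$. Hence

$$\sum_t|\pi_t'|\le2\|\Omega'\|,\qquad\sum_t|\pi_t''|\le2\|\Omega'\|^2+2\|\Omega''\|.$$

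Let $J_t$ rotate the $t$-th factor through a right angle. The vectors $\Omega$, $J_t\Omega$ and $J_lJ_t\Omega$ $(l<t)$ are orthonormal, and

$$\Omega'=\sum_t\theta_t'J_t\Omega,\qquad \Omega''=\sum_t\theta_t''J_t\Omega-\|\theta'\|^2\Omega+2\sum_{l<t}\theta_l'\theta_t'J_lJ_t\Omega .$$

Both $\|\theta'\|$ and $\|\theta''\|$ are bounded by absolute constants, and the lemma follows. ∎

Consequently, if functions $c_t$ and their first two derivatives are bounded by $A$, then $\sum_t\pi_tc_t$ and its first two derivatives are bounded by $CA$.

We now construct the problem. Let $k,T\ge1$ be integers with

$$k^2\min(k,T)\le m.\tag{5.1}$$

For $t=0,\dots,T-1$, choose sets $I(t)\subseteq\{1,\dots,m\}$ of size $k^2$. Two of these sets are to be equal if their indices are congruent modulo $k$, and disjoint otherwise. Call $s(t)=\lfloor t/k\rfloor$ the *stage* of $t$.

The variables are $w=(v,y)$. Here $v\in E^T$, and $y$ has blocks $y^t=(y_{ti})_{i\in I(t)}$ for $0\le t<T$. Let $e=(1/k,\dots,1/k)$, a unit vector in $E^{k^2}$.

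The coordinates $v_k,v_{2k},\dots$ are called *clocks*. Put $\ell_t=k$ if $v_t$ is a clock, and $\ell_t=1$ otherwise. Define

$$\omega_s(v)=\pi_s(v_k/k,\ v_{2k}/k,\dots),\qquad s=0,\dots,\lfloor T/k\rfloor,$$

using the same formula on this shorter sequence. If there are no clocks, $\omega_0=1$.

Fix three smooth functions, bounded together with their first two derivatives:

- $\Gamma$ is nonincreasing, equal to $1$ on $(-\infty,1/4]$ and to $0$ on $[1/2,\infty)$.
- $\psi$ is nonnegative and nondecreasing, with $\psi'\ge3$ on $[-1,2]$.
- $\sigma$ satisfies $|\sigma'|\le1$, and $\sigma(z)=z$ for $|z|\le C_1+2$.

Define $W_t$ by $W_t(0)=0$ and

$$W_t'(z)=\min\{1,(z-1)_+\}\,\big(\min\{z,3\ell_t\}+M\big).$$

The absolute constants $C_1$ and $M$ are chosen below. Finally, set

$$\bar f_0=-\sum_{t=1}^TW_t(v_t)-\sum_{t=0}^{T-1}\pi_t\,\Gamma(\|y^t-e\|^2)\,\psi(v_{t+1})-\sum_{t=k}^{T-1}\pi_t\,\psi(v_{ks(t)}),\tag{5.2}$$

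$$\bar f_i=\bar f_0+\sum_{t:\ i\in I(t)}\big[\pi_t-k^2\omega_{s(t)}\,\sigma(y_{ti}/k)\big],\qquad i=1,\dots,m.\tag{5.3}$$

Take $C_1$ to be a bound on $\|\nabla_y\bar f_0\|$. It depends only on $\Gamma$ and $\psi$.

Each $i$ belongs to at most one $I(t)$ per stage. The $\sigma$-terms of (5.3) therefore sum to a function $k^2\Phi(w/k)$, where $\Phi$ is a mixture covered by lemma 2. The other mixtures are covered directly, and the $W_t'$ are $(M+3)$-Lipschitz. So each $\nabla\bar f_i$ is $C$-Lipschitz. These gradients are also bounded, by some $\bar G$ depending on $k$ and $T$.

Put $R_0=\bar G+1$. Let $\rho:E^n\to E^n$ be a smooth radial map, equal to the identity for $\|x\|\le R_0$, with

$$\|\rho(x)\|\le\min\{\|x\|,2R_0\},\qquad\|D\rho\|\le1,$$

and with $D\rho$ Lipschitz with constant $C/R_0$. Such a map is obtained by rescaling a fixed radial cutoff. For a matrix $U$ with orthonormal columns, define

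$$f_i(x)=\bar f_i(U^T\rho(x))+\tfrac12\|x\|^2.\tag{5.4}$$

The gradients of these functions have an absolute Lipschitz constant $L_0\ge1$. Moreover $z^2/2-W_t(z)\ge-3\ell_tM-M^2/2$, and $\sum_t\ell_t\le2T$. Thus

$$\inf_x\max_if_i(x)\ge\inf_xf_0(x)\ge-CT,\qquad\max_if_i(0)\le1.\tag{5.5}$$

**Lemma 3.** For a suitable absolute constant $M$, suppose that $x\in E^n$ and $p\in S$ satisfy

$$\Big\|\sum_ip_i\nabla f_i(x)\Big\|\le\frac14,\qquad\max_if_i(x)-\sum_ip_if_i(x)\le\frac18.\tag{5.6}$$

Then $\|x\|\le\bar G+1/4$, and $(v,y)=U^Tx$ satisfies $v_T>3$.

**Proof.** By (5.4), the first norm in (5.6) is at least $\|x\|-\bar G$. This gives the bound on $x$, and $\rho$ is the identity near $x$. Hence

$$\zeta=w+\sum_ip_i\nabla\bar f_i(w),\qquad w=U^Tx,$$

has norm at most $1/4$.

*First, $y$ is bounded.* Put $q_{ti}=kp_i\omega_{s(t)}$. The $y$-components of $\zeta$ give

$$y_{ti}=q_{ti}\,\sigma'(y_{ti}/k)-\partial\bar f_0/\partial y_{ti}+\zeta_{ti}.$$

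So $|y_{ti}|/k<C_1+2$, and all arguments of $\sigma$ lie in its linear range. It follows that

$$q=y+\nabla_y\bar f_0-\zeta_y.\tag{5.7}$$

By (5.3) and (5.6),

$$-\tfrac18\le\sum_ip_i(\bar f_i-\bar f_0)\le1-q^Ty.$$

With (5.7), this gives $\|y\|^2-(C_1+1)\|y\|\le9/8$. Hence $\|y\|\le C_1+2$.

*Second, no $v_t$ takes an intermediate value.* The derivative of $\sum_ip_i\bar f_i+W_t(v_t)$ with respect to $v_t$ is bounded by an absolute constant $C_2$ that does not depend on $M$. For the $\sigma$-terms, this holds because differentiating $\omega$ contributes a factor $1/k$, while $|\sigma(y_{ti}/k)|\le(C_1+2)/k$. For the other terms it follows directly from lemma 2.

Choose $M=C_2+1$. If $2\le v_t\le3\ell_t$, the corresponding component of $\zeta$ is at most $v_t-(v_t+M)+C_2=-1$, which is impossible. So each $v_t$ is either *off* $(v_t<2)$ or *on* $(v_t>3\ell_t)$. All the weights $\pi$ and $\omega$ are therefore locally constant.

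*Third, the last coordinate that is on must be $v_T$.* Let $t$ be its index, with $t=0$ if all are off. Then $\pi_t=1$. Suppose that $t<T$. We shall use

$$z-W_l'(z)-\psi'(z)\le-1\qquad(z<2).\tag{5.8}$$

If $t\ge k$, the last sum in (5.2), together with (5.8), shows that the clock $v_{ks(t)}$ is on. All later clocks are off, so $\omega_{s(t)}=1$. If $t<k$, all clocks are off and the same conclusion holds.

Let $\bar e$ equal $e$ in block $t$ and zero elsewhere. The mean of $\bar f_i-\bar f_0$ over $I(t)$ is $\bar e^T(\bar e-y)$, whereas

$$\sum_ip_i(\bar f_i-\bar f_0)=q^T(\bar e-y).$$

The second condition in (5.6) therefore gives

$$(\bar e-q)^T(\bar e-y)\le\tfrac18.$$

The vector $\nabla_y\bar f_0$ is a nonnegative multiple of $y^t-e$ in block $t$, and is zero elsewhere. Substituting (5.7), we find

$$\|\bar e-y\|^2-\tfrac14\|\bar e-y\|\le\tfrac18.$$

So $\|\bar e-y\|\le1/2$, and $\Gamma(\|y^t-e\|^2)=1$. But $v_{t+1}$ is off, and by (5.8) its component of $\zeta$ is at most $-1$. This contradiction shows that $t=T$. ∎

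**Proof of theorem 5.** Take $U$ at random. A sweep of (5.4) at $x$ is simulated by probing $\rho(x)$. A gradient of $f_i$ is simulated by the same probe, followed by requests for those coordinates in which $\nabla\bar f_i$ is nonzero. Treat the output as one more sweep.

Apply lemma 1 with $\gamma=1/(10k)$, and work on its event. We claim that $v_T$ is never requested if at most $Tk^2/3$ gradients are used.

Call block $t$ *open* at a point if $\|y^t-e\|^2<1/2$. Each unrequested coordinate contributes at least $0.81/k^2$ to this squared distance. So an open block has more than $k^2/3$ coordinates that were requested earlier.

Before a given gradient evaluation, let $\tau$ be the largest requested index of $v$, or zero if there is none. Near the probed point, $\pi_t$ and $W_t$ vanish for $t>\tau$, and $\omega_s$ vanishes for $s>s(\tau)$. No weight depends there on a coordinate $v_t$ with $t>\tau$. By (5.2) and (5.3), the evaluation can increase $\tau$ by at most one, and only if block $\tau$ is open. If $v_T$ is ever requested, every block must therefore be open at some gradient evaluation.

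Consider the first gradient evaluation at which block $t$ is open. More than $k^2/3$ of its coordinates $y_{ti}$ were requested earlier. At those times the block was not open, and $\tau\le t$. Each such request must then have come from the $\sigma$-term of $\bar f_i$, which requires $s(t)\le s(\tau)$. Hence $s(t)=s(\tau)$.

A gradient evaluation determines $i$ and $s(\tau)$, and these determine at most one such pair $(t,i)$. Summing over the $T$ blocks proves the claim.

It remains to scale. Replace $f_i(x)$ by $(L\mu^2/L_0)f_i(x/\mu)$, with $\mu=4L_0\varepsilon/L$. The gradients become $L$-Lipschitz, and the tolerance $1/4$ becomes $\varepsilon$. Set $T=\lfloor K/C_0\rfloor$, with $C_0$ so large that (5.5) gives an initial error of at most $\Delta/2$ for $h=\max$. Set

$$k=\big\lfloor\max\{m^{1/3},\sqrt{m/T}\}\big\rfloor.$$

Then (5.1) holds, and $Tk^2\ge\frac14\max\{m,\ m^{2/3}T\}$. For small enough $c$, the permitted number of gradients is at most $Tk^2/3$.

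Suppose that $h=\max$ and that the output has $\chi\le\varepsilon$. By (4.1), in unscaled variables it lies within $1/8$ of a point satisfying (5.6). By lemma 3, it lies where $\rho$ is the identity, and has $v_T>2$. This is impossible on the event of lemma 1, since $v_T$ has not been requested. The probability of success is thus at most $1/10$ for random $U$, and hence for some fixed $U$.

Finally, let $h$ come from a barrier. The vectors $z=(f_i-f_0)_i$ range over a bounded set that does not depend on $x$, $U$ or $n$. As $r\to0$, the convex functions $h$ converge to the maximum uniformly on bounded sets. Also $p^Tz\ge h(z)-h(0)$ for $p\in\partial h(z)$. For small $r$, therefore, the initial error is at most $\Delta$, and (4.1) again implies (5.6). The same argument applies. ∎

The convex bound needs only a standard chain, of the kind used in [17], for each constraint.

**Theorem 6.** There is an absolute constant $c>0$ with the following property. Let assumption 3 hold, and let $Q$ be any integer. In all sufficiently large dimensions, consider an algorithm whose evaluations and output lie in $X$, and which uses at most $Q$ sweeps and $c(m+\sqrt{m\kappa})$ gradients. There are convex $f_i$ satisfying assumption 2 for which its output has $F-F^*\le\varepsilon$ with probability at most $1/10$.

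**Proof.** Let $f_0=0$, $w=U^Tx$ and $T=\lfloor\sqrt{\kappa/(96m)}\rfloor$.

If $T\ge1$, put $a=R/\sqrt{mT}$ and $\gamma=a/(6T)$. With the convention $w_{i0}=a$, define

$$f_i(x)=\frac L8\sum_{t=1}^T(w_{i,t-1}-w_{it}-2\gamma)_+^2,\qquad i=1,\dots,m.$$

These functions are convex with $L$-Lipschitz gradients. They all vanish at the point of $X$ where every $w_{it}=a$.

Simulate the algorithm as before, now probing $x$ itself. On the event of lemma 1, a gradient of $f_i$ advances the last requested index in chain $i$ by at most one, and affects no other chain. With fewer than $mT$ gradients, the output therefore has $w_{iT}\le\gamma$ for some $i$. The $T$ quantities in parentheses then sum to at least $a/2$, so

$$f_i\ge\frac{La^2}{32T}\ge3\varepsilon.$$

If $T=0$, put $a=R/\sqrt m$, $\gamma=a/2$ and $f_i=6\varepsilon(1-w_i/a)$. With fewer than $m$ gradients, again some $f_i\ge3\varepsilon$ at the output.

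In both cases $\min_X\max_if_i=0$. Since $m\max(1,T)$ has the order of $m+\sqrt{m\kappa}$, the theorem follows for $h=\max$. For a barrier, take $r$ so small that $|F-\max_if_i|\le\varepsilon/2$ on $X$. ∎

Both families come from programs NLP, with $f=f_0$ and $g_i=(f_0-f_i)/\Lambda$. The second family consists of convex programs.

## 6. Summary and conclusions

Keeping the barrier exact, as proposed in [1], does not require keeping the gradients current. Old gradients suffice if the values are current and the error is corrected by sampling from the multiplier estimates.

For smooth elastic problems in high dimension, the worst-case number of gradients needed for near-stationarity has order exactly $m+m^{2/3}K$, once $K$ exceeds an absolute constant. For convex problems on a ball it has order exactly $\sqrt{m\kappa}$, once $\kappa\ge m(\log\log m)^2$. For smaller $\kappa$, our bounds differ by at most a factor of order $\log\log m$.

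These results count evaluations and not arithmetic. DF is assumed to be solved exactly, and no computational tests are reported. The algorithms may also use more sweeps than full linearization does, and we do not claim that their sweep counts are optimal. The best trade-off between values and gradients remains open.
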